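# Perfect randomness from hidden Markov sources: Entropy rate as yield and Fisher information as cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Neumann, Elias, and Blum showed how to turn a source with unknown transition probabilities into perfectly fair, independent bits, provided that the state of the source can be read from its output. We remove that proviso. For every $k$, a single deterministic procedure turns every hidden Markov source with at most $k$ states into exactly fair bits, at the entropy rate of the source. The result extends to quantum sources of bounded dimension. From $L$ symbols over an alphabet of size $\ell$, all but $(d+2)\log L+O(\log\log L)$ bits of the block entropy can be recovered, where $d=(\ell-1)k^2$. Conversely, on a model with positive transition probabilities, every exact extractor loses at least $(\rho/4)\log L-O(\log\log L)$ bits, where $\rho$ is the rank of the Fisher information rate. Since $\rho=d$ for almost every model, the optimal loss is determined to within an absolute factor.

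---

A bent coin can settle a bet fairly, even if nobody knows how it is bent: heads–tails and tails–heads are equally likely whatever the bias. Physical noise sources are less obliging. They have internal states that influence the next observation but are not themselves observed.

Can such a device supply *perfectly* fair bits, when we know only a bound on its number of states? If so, how much of its entropy must be given up?

We answer both questions, in the language of Riechers' study of the limits of learning [1]. There, each history is assigned an *estimation state*: the prediction it induces, regarded as a function of the unknown parameters. An observer can update this state without knowing the parameters, and its dynamics determine both the entropy rate and the Fisher information rate. Such states appear twice below. Pooling histories into sets with identical estimation states produces fair bits. Continuing the estimation states to complex parameter values shows that Fisher information limits how many.

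Throughout, $\mathcal X=\{0,\dots,\ell-1\}$ with $\ell\ge2$, and $\log$ is to base two. A *$k$-dimensional source* is a process whose word probabilities have the form

$$\Pr(X_{1:L}=w)=\mu\,T^{(w)}\omega,\qquad T^{(x_1\cdots x_L)}=T^{(x_1)}\cdots T^{(x_L)},\tag{1}$$

for some complex $k\times k$ matrices $T^{(x)}$, row vector $\mu$, and column vector $\omega$. A $k$-state hidden Markov model (HMM) is the case in which the $T^{(x)}$ are nonnegative, their sum is stochastic, $\mu$ is a probability vector, and $\omega=\mathbf 1$ is the vector of ones. Stationarity and ergodicity are assumed only where stated.

## I. Introduction to exact extraction

We use the standard notion of exactness, due to Elias [3].

**Definition 1.** A map $\Psi:\mathcal X^L\to\{0,1\}^*$ is an *exact extractor* for a class of sources if, for every source in the class, $\Pr(\Psi(X_{1:L})=y)$ depends on $y$ only through its length $|y|$.

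Given their number, the output bits are then independent and fair. No random seed is allowed. Exactness forces $2^{|\Psi(w)|}\Pr(w)\le1$, so the *loss*

$$\Delta(\Psi)=\mathrm H[X_{1:L}]-\mathbb E\,|\Psi(X_{1:L})|$$

is nonnegative.

Von Neumann [2] gave the first exact extractor for independent tosses. Elias [3] attained the entropy rate for independent and Markov sources, and Peres [4] did so for coins by iterating von Neumann's rule. Blum [5] gave a linear-time method for finite-state sources whose state can be followed from the output, and Ref. [6] combined efficient computation with optimal rate for Markov chains. For finite-memory sources with $\rho$ free parameters, Ref. [7] found the optimal loss to be $(\rho/2)\log L+O(1)$.

All of these methods exploit rearrangements of a word that preserve its probability at every parameter value. Two hidden states already destroy this symmetry. Take $\mu=[1,0]$ and

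$$T^{(x)}=\frac1\ell\begin{bmatrix}a&1-a+\varepsilon_x\\0&1\end{bmatrix},$$

where $0<a<1/2$ and the $\varepsilon_x$ are small, distinct, and sum to zero. Then

$$\ell^L\Pr(x_1\cdots x_L)=1+\sum_{t=1}^L a^{t-1}\varepsilon_{x_t}.$$

As a function of $a$, this probability determines the word. No two words are equiprobable throughout the class.

Approximate extraction from sources with hidden states is well studied. Universal source codes give output that is asymptotically random in normalized divergence [8], and extractors for small-space sources achieve exponentially small error under an entropy guarantee [9]. Neither has zero error. To our knowledge, no exact extractor of positive rate was known even for the class of two-state HMMs.

## II. Preview of our results

Fix $k$ and $\ell$, and put

$$d=(\ell-1)k^2 .$$

Our first result is that hidden states cost only logarithmically many bits.

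**Theorem 1.** *For every $L$ there is a map $\Psi_L:\mathcal X^L\to\{0,1\}^*$, computable from $(k,\ell,L)$, that is exact for all $k$-dimensional sources and satisfies*

$$\sum_{w\in\mathcal X^L}2^{-|\Psi_L(w)|}\le Z_L:=C_{k,\ell}\,L^{d+2}\log(2L).\tag{2}$$

*Consequently, for every such source,*

$$\Delta(\Psi_L)\le\log Z_L=(d+2)\log L+O(\log\log L).$$

These maps can be applied to successive blocks, although the blocks are correlated through the hidden state.

**Theorem 2.** *There is a deterministic online procedure, depending only on $k$ and $\ell$, with the following properties.*

1. *For every $k$-dimensional source, its output bits are independent and fair, even conditionally on all the times at which they are released.*
2. *If the source is stationary and ergodic with entropy rate $h$, the number $b_n$ of bits released by time $n$ satisfies $b_n/n\to h$ almost surely. The same holds for an irreducible HMM with any initial distribution.*

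Some logarithmic loss is unavoidable, and its size is governed by the other rate studied in Ref. [1]. For a parametrized family, let $\mathcal F_L$ be the Fisher information matrix of $X_{1:L}$, and let $\boldsymbol f=\lim_L\mathcal F_L/L$ be the *information rate*. Call an HMM *positive* if every entry of every $T^{(x)}$ is positive.

**Theorem 3.** *Consider a real-analytic family of HMMs, indexed by an open subset of $\mathbb R^D$, with a fixed initial distribution. Suppose the model at $\theta$ is positive, and that its information rate has rank $\rho\ge1$. There is a constant $C$ such that, for all large $L$, every $\Psi:\mathcal X^L\to\{0,1\}^*$ that is exact in a neighborhood of $\theta$ has*

$$\Delta(\Psi)\ge\frac\rho4\log L-\rho\log\log L-C\qquad\text{at }\theta.$$

For the family of all $k$-state HMMs, we show that $\rho=d$ almost everywhere. Hence, *for almost every $k$-state HMM, the least loss $\Delta_L^*$ among extractors that are exact for the whole class obeys*

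$$\Bigl(\frac d4-o(1)\Bigr)\log L\;\le\;\Delta_L^*\;\le\;\bigl(d+2+o(1)\bigr)\log L.\tag{3}$$

Sec. III reduces exactness to an identity among pooled estimation states. Sec. IV proves Theorems 1 and 2, and Sec. V proves Theorem 3. Sec. VI computes the rank of the information rate, and Sec. VII considers other model classes. App. A contains the analytic estimates.

## III. Pooling estimation states

For an HMM, the estimation state of a history $w$ is represented by the belief

$$\eta_\theta^{(w)}=\frac{\mu T_\theta^{(w)}}{\mu T_\theta^{(w)}\mathbf 1},$$

viewed as a function of $\theta$ [1]. Suppose an observer is told only that the history lies in a set $S\subseteq\mathcal X^L$. Both the probability of this news and the resulting belief are determined by

$$T^{(S)}=\sum_{w\in S}T^{(w)}.$$

Two sets with the same $T^{(S)}$ at every parameter value are therefore equally likely, and they leave the observer with the same estimation state. Which of them occurred is a fair bit that says nothing about the parameters or the future.

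**Definition 2.** Two sets $S,S'\subseteq\mathcal X^L$ are *equivalent* if $T^{(S)}=T^{(S')}$ for every tuple of complex $k\times k$ matrices. A map $\Psi$ is *balanced* if $\Psi^{-1}(y)$ and $\Psi^{-1}(y')$ are equivalent whenever $|y|=|y'|$.

By Eq. (1), a balanced map is exact for all $k$-dimensional sources.

### A. One fair bit

The Amitsur–Levitzki theorem [10] states that any $k\times k$ matrices $A_1,\dots,A_{2k}$ over a commutative ring satisfy

$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,A_{\sigma(1)}\cdots A_{\sigma(2k)}=0,$$

where $\sigma$ runs over all permutations of $\{1,\dots,2k\}$. This gives an explicit rule.

> Read $2k$ consecutive words of a common length. If two coincide, output nothing. Otherwise, output the parity of the permutation that sorts them.

For each set of $2k$ distinct words, the even arrangements are equivalent to the odd ones, so the rule is balanced. With $k=1$ and single letters, it is von Neumann's rule. With $k=2$, it says that the twelve even arrangements of $00,01,10,11$ have the same total probability as the twelve odd ones, under every binary two-state HMM.

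This rule wastes most of the entropy. To recover it, we need exponentially many disjoint equivalent sets.

### B. Pooled states have few coordinates

Linear relations among HMM word probabilities have been studied in algebraic statistics [11]. Matrix identities and dimension counts have also been used to witness the bond dimension of matrix product states [12]. We need an integer version of such a count.

**Lemma 1.** *Let $m=k^2\binom{L+d}{d}$. There are computable vectors $v_w\in\{0,\dots,k^L\}^m$, for $w\in\mathcal X^L$, such that $S$ and $S'$ are equivalent whenever $\sum_{w\in S}v_w=\sum_{w\in S'}v_w$.*

*Proof.* Consider the tuples with

$$T^{(0)}=\operatorname{diag}(1,t_2,\dots,t_k),\qquad T^{(1)}_{1,j}=1\quad(2\le j\le k),\tag{4}$$

and with all other entries of $T^{(1)},\dots,T^{(\ell-1)}$ free. There are $(k-1)+(\ell-1)k^2-(k-1)=d$ variables. Each entry of $T^{(w)}$ is a sum of at most $k^{L-1}$ monomials, each with coefficient one and degree at most $L$. Let $v_w$ list the coefficients of all $k^2$ entries. Equal sums of the $v_w$ then give $T^{(S)}=T^{(S')}$ for every tuple of the form (4).

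Since all the words have the same length, this identity survives a common rescaling of the matrices. It also survives simultaneous conjugation.

Now suppose that $T^{(0)}$ has distinct nonzero eigenvalues and that $T^{(1)}$ has no zero entry in its eigenbasis. Pass to that basis, divide every matrix by the first eigenvalue of $T^{(0)}$, and conjugate by a suitable diagonal matrix. The result has the form (4). Such tuples are dense, so the identity holds for all tuples by continuity. ∎

## IV. Recovering the entropy

### A. Many disjoint equivalent sets

A *sunflower with $p$ petals* is a family of $p$ distinct sets whose pairwise intersections all equal one set, the core. We use the sunflower bound of Alweiss, Lovett, Wu, and Zhang [13], in the form proved in Ref. [14]:

> There is an absolute integer $C_0\ge1$ such that, for all integers $p,M\ge2$, every family of at least $(C_0\,p\log M)^M$ distinct $M$-element sets contains a sunflower with $p$ petals.

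The use of sunflowers to find disjoint subsets with equal sums is due to Erdős and Sárközy [15].

**Lemma 2.** *Let $A$ be a finite set, with a vector $v_w\in\{-B,\dots,B\}^m$ attached to each $w\in A$, where $B\ge1$. Put*

$$M=\lceil4m\log(2mB)\rceil,\qquad K=2C_0M\lceil\log M\rceil.$$

*If $p\ge2$ and $|A|\ge pK$, then $A$ contains $p$ disjoint nonempty subsets with equal vector sums.*

*Proof.* Write $u=\log(2mB)\ge1$. Then $M\le5mu$, and

$$2MB+1\le11muB=5.5\,u\,2^u\le2^{4u}.$$

So the $M$-element subsets of $A$ have at most $(2MB+1)^m\le2^M$ different sums. There are at least $(|A|/M)^M$ such subsets. Some sum is therefore shared by at least

$$\Bigl(\frac{|A|}{2M}\Bigr)^M\ge(C_0\,p\log M)^M$$

of them. Among these, take a sunflower with $p$ petals and delete its core. The remaining sets are disjoint and have equal sums. They are nonempty because the original sets were distinct and of equal size. ∎

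### B. Proof of Theorem 1

Use the vectors of Lemma 1, with $B=k^L$. Then $M=O(L^{d+1})$ and $K=O(L^{d+1}\log(2L))$.

Start with $A=\mathcal X^L$, and repeat the following while $|A|\ge2K$.

1. Put $j=\lfloor\log(|A|/K)\rfloor\ge1$.
2. Find $2^j$ disjoint nonempty subsets of $A$ with equal vector sums. Lemma 2 guarantees that an exhaustive search succeeds.
3. Match these subsets bijectively with the strings in $\{0,1\}^j$. Let $\Psi_L$ send each word to the string matched with its subset.
4. Remove these words from $A$.

Send the words left at the end to the empty string.

Each round adds equivalent sets to the preimages of all strings of one length. Hence $\Psi_L$ is balanced, and so exact.

To bound the loss, number the words $i(w)=1,\dots,\ell^L$, beginning with the leftover words and continuing in reverse order of removal. A word removed from the set $A$ has $i(w)\le|A|$ and $2^{|\Psi_L(w)|}>|A|/(2K)$. A leftover word has $i(w)<2K$. In both cases,

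$$2^{-|\Psi_L(w)|}\le\frac{2K}{i(w)}.$$

Summing the harmonic series, as in the classical bound for one-to-one codes [16], gives

$$\sum_w2^{-|\Psi_L(w)|}\le2K(1+L\ln\ell).$$

This proves Eq. (2). Finally, Jensen's inequality gives

$$\Delta(\Psi_L)=\mathbb E\log\frac{2^{-|\Psi_L(X_{1:L})|}}{\Pr(X_{1:L})}\le\log Z_L .\qquad∎$$

The construction never identifies the typical words of any source. It only ensures that few words receive short outputs, which serves every source at once.

### C. Proof of Theorem 2

Cut the input into blocks of lengths $1,2,3,\dots$, and apply $\Psi_j$ to the $j$th block. The first $J$ blocks yield $y_1,\dots,y_J$ with probability

$$\mu\,T^{(\Psi_1^{-1}(y_1))}\cdots T^{(\Psi_J^{-1}(y_J))}\,\omega .$$

By balance, this depends only on $|y_1|,\dots,|y_J|$. As $J$ is arbitrary, the bits are independent and fair given the entire sequence of output lengths. This proves the first claim.

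For the second, let $n=J(J+1)/2$ and $I_n=-\log\Pr(X_{1:n})$. There are $2^{b_n}$ output tuples with the observed lengths, and each has probability at least $\Pr(X_{1:n})$. Thus $b_n\le I_n$.

In the other direction, Eq. (2) gives $\sum_{x_{1:n}}2^{-b_n}\le\prod_{j\le J}Z_j$. By Markov's inequality,

$$\Pr\Bigl(I_n-b_n>\sum_{j\le J}\log Z_j+2\log J\Bigr)\le J^{-2}.$$

The Borel–Cantelli lemma now shows that, almost surely,

$$I_n-O(\sqrt n\log n)\le b_n\le I_n$$

at the ends of blocks. For a stationary ergodic source, $I_n/n\to h$ almost surely by the Shannon–McMillan–Breiman theorem. Since $b_n$ is monotone and the ratio of successive block ends tends to one, $b_n/n\to h$.

An irreducible HMM with any initial distribution is absolutely continuous with respect to its stationary version. The conclusion therefore holds for it too. ∎

The rate is still $h$ if each block length is repeated finitely many times before the next is used. One can therefore compute the next table in the background, at one step per input symbol, and switch only when it is ready. For fixed $k$ and $\ell$, this attains the entropy rate in polynomial time.

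## V. The information rate as the cost of exactness

An exact extractor satisfies an identity throughout a neighborhood of $\theta$. That identity persists at complex parameter values. In imaginary directions, the likelihood ratio behaves like a Fourier mode of the score, whose covariance grows at the information rate. The following lemma, proved in App. A, makes this precise.

In this section, probabilities of words are taken at $\theta$ unless marked otherwise. Constants do not depend on $L$ or $\Psi$.

**Lemma 3.** *For a real-analytic family that is positive at $\theta$, the limit $\boldsymbol f$ exists. Moreover, there are $r_0,c,C>0$ such that, for every $L$ and every $w\in\mathcal X^L$,*

$$\frac{\Pr_{\theta+z}(w)}{\Pr_\theta(w)}=\exp\bigl(U_w\cdot z+\psi(z)+r_w(z)\bigr)\qquad(z\in\mathbb C^D,\ |z|<r_0).\tag{5}$$

*Here $U_w=\nabla_\theta\ln\Pr_\theta(w)$ is the score, $\psi$ does not depend on $w$, and $\psi$ and $r_w$ are holomorphic. They satisfy*

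$$\bigl|\psi(z)+\tfrac12z^\top\mathcal F_Lz\bigr|\le CL|z|^3,\qquad|r_w(z)|\le C\sqrt L\,V_w|z|^2,\tag{6}$$

*for numbers $V_w\ge0$ with $\sum_w\Pr(w)\,e^{cV_w^2}\le2$.*

To prove Theorem 3, restrict the parameter displacement to the range of $\boldsymbol f$, which we identify with $\mathbb R^\rho$. On this subspace, $\mathcal F_L\ge cL\,I$ for large $L$.

### A. The loss is an entropy

Let $\xi$ be an auxiliary infinite string of independent fair bits. Define

$$p(w)=\begin{cases}2^{|\Psi(w)|}\Pr(w)&\text{if }\Psi(w)\text{ is a prefix of }\xi,\\0&\text{otherwise.}\end{cases}$$

For every $\xi$ and all small real $z$, exactness gives

$$\sum_wp(w)\frac{\Pr_{\theta+z}(w)}{\Pr_\theta(w)}=\sum_{j\ge0}2^j\Pr\nolimits_{\theta+z}(\Psi=\xi_{1:j})=\sum_{j\ge0}\Pr\nolimits_{\theta+z}(|\Psi|=j)=1.\tag{7}$$

The left side is holomorphic, so it equals one for all complex $|z|<r_0$. Taking $z=0$ shows that $p$ is a probability distribution.

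The string $\Psi(w)$ is a prefix of $\xi$ with probability $2^{-|\Psi(w)|}$. Hence

$$\mathbb E_\xi\,p(w)=\Pr(w),\qquad\mathbb E_\xi\,\mathrm H[p]=\Delta(\Psi).\tag{8}$$

It remains to show that Eq. (7) prevents $p$ from having large atoms.

### B. Fisher information spreads the distribution

We adapt Esseen's smoothing argument for concentration functions [17]. Let $Q=[-1,1]^\rho$. Fix a smooth function $\chi$, supported in the unit ball of $\mathbb R^\rho$, whose Fourier transform

$$\hat\chi(u)=\int\chi(t)e^{it\cdot u}\,dt$$

is nonnegative everywhere and at least one on $Q$. Twice the self-convolution of a sufficiently narrow, smooth, even probability density will do.

Set $\delta=L^{-1/4}/\ln L$, and let $a\in\mathbb R^\rho$. Evaluate Eq. (7) at $z=i\delta t$, multiply by $\chi(t)e^{-it\cdot a-\psi(i\delta t)}$, and integrate over $t$. By Eq. (5),

$$\sum_wp(w)\,G_w(\delta U_w-a)=\int\chi(t)\,e^{-it\cdot a-\psi(i\delta t)}\,dt,\tag{9}$$

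where

$$G_w(u)=\int\chi(t)\,e^{it\cdot u}\,e^{r_w(i\delta t)}\,dt.$$

For large $L$, Eq. (6) gives $\operatorname{Re}\psi(i\delta t)\ge cL\delta^2|t|^2$ on the support of $\chi$. The right side of Eq. (9) thus has modulus at most $C\gamma$, where

$$\gamma=(L\delta^2)^{-\rho/2}=L^{-\rho/4}(\ln L)^\rho .$$

For the left side, Eq. (6) gives

$$|r_w(i\delta t)|\le\frac{CV_w}{(\ln L)^2}\qquad(t\in\mathbb C^\rho,\ |t|\le2).\tag{10}$$

Call $w$ *regular* if $V_w\le\ln L$. For a regular word, Eq. (10) and Cauchy's estimates show that $\chi(t)(e^{r_w(i\delta t)}-1)$ and its derivatives through order $\rho+1$ are $O(1/\ln L)$. Integration by parts yields

$$|G_w(u)-\hat\chi(u)|\le\frac{C}{\ln L}\,(1+|u|)^{-\rho-1}.\tag{11}$$

For an irregular word we use only $|G_w|\le Ce^{V_w}$, which also follows from Eq. (10). These words contribute at most $C\beta$ to Eq. (9), where

$$\beta=\sum_{w\text{ irregular}}p(w)\,e^{V_w}.$$

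By Eq. (8) and Lemma 3, for large $L$,

$$\mathbb E_\xi\,\beta\le2\sup_{v\ge\ln L}e^{v-cv^2}\le\gamma.\tag{12}$$

Now define

$$q=\sup_{a}\;p\bigl(\{w\text{ regular}:\ \delta U_w\in a+Q\}\bigr).$$

Tiling $\mathbb R^\rho$ by translates of $Q$ shows that, for every $a$,

$$\sum_{w\text{ regular}}p(w)\,(1+|\delta U_w-a|)^{-\rho-1}\le Cq.$$

Take real parts in Eq. (9) and apply Eq. (11). Since $\hat\chi$ dominates the indicator of $Q$, taking the supremum over $a$ gives

$$q\le C\gamma+C\beta+\frac{Cq}{\ln L}.$$

For large $L$, the last term can be absorbed on the left. Every regular word has $p(w)\le q$, and every irregular word has $p(w)\le\beta$. Therefore

$$\max_wp(w)\le C(\gamma+\beta).$$

Since $\mathrm H[p]\ge-\log\max_wp(w)$, Eqs. (8) and (12) and Jensen's inequality give

$$\Delta(\Psi)\ge-\log\bigl(C(\gamma+\mathbb E_\xi\beta)\bigr)\ge-\log(2C\gamma).$$

This is Theorem 3. ∎

## VI. Overparametrization and the rank of the information rate

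The family of all $k$-state HMMs has $\ell k^2-k$ transition parameters. Some directions merely change basis in the hidden state space, as is familiar from the theory of identifiability [18]. We check that these are generically the only directions in which the information rate vanishes.

Let $\pi$ be the stationary distribution of $T=\sum_xT^{(x)}$. Call a positive HMM *minimal* if the row vectors $\pi T^{(u)}$ and the column vectors $T^{(v)}\mathbf 1$ each span $\mathbb R^k$, as $u$ and $v$ range over all words.

**Proposition 1.** *Almost every $k$-state HMM is positive and minimal. At every such model, $\operatorname{rank}\boldsymbol f=d$.*

*Proof.* Form the $k\times k$ matrix of stationary probabilities of the words $10^i0^j1$, for $0\le i,j<k$. If it is invertible, the model is minimal. Its determinant is a rational function of the parameters, continuous at every irreducible model. For the deterministic $k$-cycle that emits $0^{k-1}1$, the matrix is antidiagonal with entries $1/k$. The determinant is thus nonzero almost everywhere.

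Fix a positive minimal model, and let a dot denote differentiation along a direction $e$ in parameter space. We claim that $e^\top\boldsymbol fe=0$ exactly when

$$\dot T^{(x)}=AT^{(x)}-T^{(x)}A\quad\text{for all }x,\qquad\text{for some }A\text{ with }A\mathbf 1=0.\tag{13}$$

Every direction of the form (13) preserves the row sums of $T$. Its score is $\mu AT^{(w)}\mathbf 1/\mu T^{(w)}\mathbf 1$. By positivity, the entries of $T^{(w)}\mathbf 1$ have bounded ratios, uniformly in $w$. The score is therefore bounded, and $e^\top\boldsymbol fe=0$.

Conversely, suppose that $e^\top\boldsymbol fe=0$. Let $N_u$ count the occurrences of a word $u$ in $X_{1:L}$, and let $s_u=\pi T^{(u)}\mathbf 1$. The powers of $T$ converge exponentially to $\mathbf 1\pi$, uniformly in a complex neighborhood of the parameters. It follows that $\operatorname{var}N_u=O(L)$ and that the derivative of $\mathbb EN_u$ is $L\dot s_u+O(1)$. The Cramér–Rao inequality gives

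$$\bigl(L\dot s_u+O(1)\bigr)^2\le(\operatorname{var}N_u)\;e^\top\mathcal F_Le=o(L^2).$$

So $\dot s_u=0$ for every word $u$.

By minimality, there are invertible matrices $R$, with rows $\pi T^{(u_i)}$, and $O$, with columns $T^{(v_j)}\mathbf 1$, where $v_1$ is the empty word. In the identity

$$O^{-1}T^{(x)}O=(RO)^{-1}(RT^{(x)}O),$$

the right side depends only on stationary word probabilities, so its derivative vanishes. This gives Eq. (13) with $A=\dot OO^{-1}$. The first column of $O$ is constantly $\mathbf 1$, so $A\mathbf 1=0$.

Finally, different matrices $A$ give different directions. Indeed, if $A\mathbf 1=0$ and $A$ commutes with every $T^{(x)}$, then $A$ annihilates every $T^{(v)}\mathbf 1$, and so $A=0$. The kernel of $\boldsymbol f$ thus has dimension $k^2-k$, and its rank is $(\ell k^2-k)-(k^2-k)=d$. ∎

Together with Theorems 1 and 3, this proves Eq. (3).

## VII. Narrower and wider model classes

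### A. Structured models

Prior knowledge reduces the loss. Suppose that the entries of the $T^{(x)}$ are polynomials with rational coefficients in $D$ parameters. After clearing denominators, the entries of $T^{(w)}$ have degree $O(L)$ and integer coefficients of size $e^{O(L)}$. The construction of Sec. IV then applies with $m=O(L^D)$, and loses at most $(D+2+o(1))\log L$ bits. At any positive model with nonsingular information rate, Theorem 3 gives the lower bound $(D/4-o(1))\log L$.

### B. Quantum sources

Let a quantum system of dimension $n$, initially in state $\sigma$, be measured repeatedly with a fixed instrument $(\mathcal E_x)_{x\in\mathcal X}$. The record has probabilities

$$\Pr(x_1\cdots x_L)=\operatorname{tr}\bigl[\mathcal E_{x_L}\circ\cdots\circ\mathcal E_{x_1}(\sigma)\bigr].$$

This has the form (1) with $k=n^2$. Theorems 1 and 2 therefore apply, with no knowledge of the instrument or the state beyond the dimension.

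### C. Unbounded or time-varying models

The bound on $k$ cannot be dropped. An HMM with $L$ states can emit any prescribed word $w\in\mathcal X^L$ with certainty, and then $2^{|\Psi(w)|}\Pr(w)\le1$ forces $\Psi(w)$ to be empty. So an extractor that is exact for all finite HMMs outputs nothing. The same argument applies if the transition probabilities may vary arbitrarily with time, even when there is only one state.

## VIII. Conclusion

Exactly fair bits do not require a visible state. A bound on the dimension of a time-homogeneous source is enough to extract them at the full entropy rate. The equiprobable words of the classical methods are replaced by sets of words with a common estimation state.

The two rates that Ref. [1] derives from estimation states play different roles here. The entropy rate gives the linear yield. The rank of the information rate gives the logarithmic loss, to within an absolute factor.

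Two questions remain open. We have not determined the exact coefficient in Eq. (3). Also, the optimal-rate tables are found by exhaustive search, while the explicit rule of Sec. III A has low rate. We do not know whether the entropy rate can be approached in time polynomial in $k$.

## Appendix A: Estimation states at complex parameter values

We prove Lemma 3. The continuation of belief updates to complex parameters follows Han and Marcus [19]. Write $T_z^{(x)}$ for the matrices at $\theta+z$.

**Contraction.** For a word $u$, let

$$\Phi_z^{(u)}(\eta)=\frac{\eta T_z^{(u)}}{\eta T_z^{(u)}\mathbf 1}.$$

At $z=0$, each one-letter map sends the probability simplex $\mathcal S$ into a compact subset of its interior. It also strictly contracts Hilbert's projective metric, by Birkhoff's theorem [20]. On that compact subset, the Hilbert and Euclidean metrics are comparable. So there is $n_0$ such that $\Phi_0^{(u)}$ is $\tfrac14$-Lipschitz on $\mathcal S$ whenever $|u|=n_0$.

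Consider the convex set

$$\Omega=\{\eta\in\mathbb C^k:\ \eta\mathbf 1=1,\ \operatorname{dist}(\eta,\mathcal S)\le\varepsilon\}.$$

By compactness, we can choose first $\varepsilon>0$, and then a closed polydisc $\mathbb D$ about $z=0$, with the following properties.

- For $|u|\le n_0$, the map $\Phi_z^{(u)}(\eta)$ is holomorphic near $\Omega\times\mathbb D$. There, each $\eta T_z^{(x)}\mathbf 1$ has real part bounded below by a positive constant.
- For $|u|=n_0$ and $z\in\mathbb D$, the map $\Phi_z^{(u)}$ is $\tfrac12$-Lipschitz on $\Omega$.
- For $|u|\le n_0$ and $z\in\mathbb D$, we have $|\Phi_z^{(u)}-\Phi_0^{(u)}|\le\varepsilon/2$ on $\mathcal S$.

Words of length $n_0$ therefore map $\Omega$ into itself, and shorter words map $\mathcal S$ into $\Omega$. It follows that every belief $\eta_{\theta+z}^{(w)}$ lies in $\Omega$. Moreover, the beliefs of two histories that share their last $j$ symbols differ by at most $C\tau^j$, where $\tau=2^{-1/n_0}$.

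**The log-likelihood ratio.** Using the principal logarithm, define

$$\lambda_z(x\mid w)=\ln\frac{\eta_{\theta+z}^{(w)}T_z^{(x)}\mathbf 1}{\eta_\theta^{(w)}T_0^{(x)}\mathbf 1},\qquad\Lambda_{x_{1:L}}(z)=\sum_{t=1}^L\lambda_z(x_t\mid x_{1:t-1}).$$

Then $e^{\Lambda_w(z)}=\Pr_{\theta+z}(w)/\Pr_\theta(w)$. The functions $\lambda_z$ are holomorphic and uniformly bounded on $\mathbb D$. They change by at most $C\tau^j$ when the history is altered before its last $j$ symbols. Hence $|\Lambda_w|\le CL$, and changing one symbol of $w$ changes $\Lambda_w$ by at most a constant.

**The mean.** Let $\psi(z)=\mathbb E\,\Lambda_{X_{1:L}}(z)$. Then $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla^2\psi(0)=-\mathcal F_L$. Since $|\psi|\le CL$ on $\mathbb D$, Cauchy's estimates give the first bound in Eq. (6) on a smaller ball.

For each fixed $j$, the law of $X_{t-j:t}$ converges as $t\to\infty$. Together with the bound $C\tau^j$, this shows that $\mathbb E\,\lambda_z(X_t\mid X_{1:t-1})$ converges uniformly on $\mathbb D$. Its negative Hessian at zero therefore converges too. That Hessian is the myopic information rate $\mathcal F_t-\mathcal F_{t-1}$ of Ref. [1], so $\boldsymbol f$ exists.

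**The fluctuations.** The pairs consisting of an emitted symbol and the hidden state that follows it form a Markov chain with positive transition matrix. Two copies, started from different values, can be coupled to agree forever after a time with geometric tails.

Since $\Lambda$ has bounded differences, its Doob martingale along this chain has bounded increments, uniformly in $z\in\mathbb D$. Azuma's inequality, applied to the real and imaginary parts, gives a constant $c>0$ with

$$\mathbb E\exp\bigl(c\,|\Lambda_{X_{1:L}}(z)-\psi(z)|^2/L\bigr)\le2\qquad(z\in\mathbb D).$$

Let $\sqrt L\,V_w$ be the average of $|\Lambda_w-\psi|$ over the distinguished boundary torus of $\mathbb D$. By Jensen's inequality, $\sum_w\Pr(w)\,e^{cV_w^2}\le2$. By Cauchy's formula, $|\Lambda_w-\psi|\le2^D\sqrt L\,V_w$ on $\tfrac12\mathbb D$.

The function $\Lambda_w-\psi$ vanishes at zero and has gradient $U_w$ there. Its Taylor remainder

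$$r_w(z)=\Lambda_w(z)-\psi(z)-U_w\cdot z$$

thus satisfies the second bound in Eq. (6) on a sufficiently small fixed ball. ∎
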